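# The cost of training non-smooth kernel methods exactly

Claude

*Autonomous unpublished manuscript*

**Abstract** The coefficients of a kernel method with a non-smooth loss solve a nonlinear system involving the whole $\ell\times\ell$ kernel matrix. When most data are support vectors, about $\ell^2$ kernel evaluations are commonly regarded as unavoidable. We show that they can be avoided when the responses are noisy. Assume only that the responses are independent with bounded densities, and let $d$ denote the degrees of freedom of ridge regression at a matching regularization level. For every kernel and every piecewise linear convex loss, including support vector and quantile regression, the *exact* coefficients are computed with high probability from $\tilde O(\ell^{4/3}d^{2/3})$ kernel evaluations. The total running time is subquadratic when $d\le\ell^{0.72}$. A matching lower bound on the number of evaluations is proven. The algorithm rests on a working set method that converges linearly, at an absolute rate, for any Lipschitz convex loss.

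**Keywords** Kernel methods · Support vector machines · Degrees of freedom · Working set selection · Smoothed analysis

## 1 Introduction

A regularized kernel method minimizes an empirical loss plus a squared norm in a reproducing kernel Hilbert space. Dinuzzo and De Nicolao (2009) characterized the coefficients of the minimizer by fixed-point equations that remain valid for non-smooth losses, and differentiated these equations to obtain the degrees of freedom. They left the computational side open, and pointed to working set selection for generic convex losses as a next step. We show that the two topics are linked: under noise, degrees of freedom control the cost of computing the optimum.

The usual account of this cost is that of Bottou and Lin (2007). Checking optimality in the direct way takes $\ell$ kernel evaluations per support vector, and the number of support vectors typically grows linearly with the sample size $\ell$ (Steinwart 2003). Backurs et al. (2017) gave conditional quadratic lower bounds for worst-case data. Linear rates for first-order methods involve instance-dependent Hoffman constants, see e.g. Chaudhry et al. (2026). Interior point methods are fast when the kernel matrix has low rank to high precision (Gu et al. 2025). Nyström approximations preserve statistical accuracy for Lipschitz losses (Della Vecchia et al. 2021), but compute a different estimator.

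More is known for smooth losses. For ridge regression, degrees of freedom govern both the number of evaluations needed for an approximate solution (Fernández et al. 2019) and the cost, beyond $\ell^2$, of a highly accurate one (Dereziński et al. 2025). Marteau-Ferey et al. (2019) treat generalized self-concordant losses. These analyses need a Hessian, and a piecewise linear loss has no useful one.

Three results are proven here. First, for piecewise linear losses and noisy responses, the exact coefficients are found from $\tilde O(\ell^{4/3}d^{2/3})$ kernel evaluations. Second, for any Lipschitz convex loss, a method with working sets of size $\tilde O(d)$ converges linearly at a rate that does not depend on the problem. Third, the first bound is optimal up to logarithms, whereas Huber's smooth loss requires order $\ell^2$ evaluations even for bounded $d$. For exact computation, corners are therefore an advantage.

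The closest precedent is Portnoy and Koenker (1997), who accelerate parametric quantile regression by treating individually only the data near the fit. Our noise model is the bounded density version (Beier and Vöcking 2006) of smoothed analysis (Spielman and Teng 2004); see Cortild and Cartis (2026) for recent work in continuous optimization.

Section 2 states the results, and Sect. 3 studies the law of the residuals. The working set method is given in Sect. 4 and specialized to piecewise linear losses in Sect. 5. Section 6 proves the lower bounds and Sect. 7 contains examples. Two technical proofs are deferred to the Appendix.

## 2 Exact training of regularized kernel methods

Let $\mathcal H$ have reproducing kernel $K$, and put $\phi_i:=K(x_i,\cdot)$, $\mathsf K_{ij}:=K(x_i,x_j)$ and $r_i(f):=y_i-f(x_i)$. Let $\hat f$ minimize

$$F(f):=C\sum_{i=1}^{\ell}V_i(r_i(f))+\frac12\|f\|^2, \tag{1}$$

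where each $V_i$ is convex and 1-Lipschitz. With $\hat r_i:=r_i(\hat f)$, optimality means that

$$\hat f=\sum_{i=1}^{\ell}a_i\phi_i,\qquad a_i\in C\,\partial V_i(\hat r_i). \tag{2}$$

**Noise assumption** *The inputs, kernel and losses are fixed. The responses $y_i$ are independent, with densities bounded by a known number $\rho$.*

For instance, $y_i$ may be an arbitrary number plus Gaussian or Cauchy noise. The regression function need not be related to $\mathcal H$. For $0<\lambda\le1$, define

$$d_\lambda:=1+\operatorname{tr}\Big[\mathsf K\Big(\frac{\lambda}{C\rho}\mathsf I+\mathsf K\Big)^{-1}\Big],\qquad d:=d_1 .$$

Thus $d-1$ is the degrees of freedom for the quadratic loss, with $C$ replaced by $C\rho$.

Algorithms access the kernel through entries of $\mathsf K$, and need not know $d_\lambda$. Real arithmetic, square roots, and evaluations of $V_i$ and its one-sided derivatives have unit cost. We write $\omega=2.38$, an admissible exponent for matrix multiplication. The symbol $\tilde O$ hides polylogarithmic factors in $\ell$, $1/\delta$, $1/\lambda$, $C\rho\max_i\mathsf K_{ii}$ and, where they occur, $1/(\rho\Delta)$ and $C/(\rho\zeta)$.

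**Theorem 1** *Let each $V_i$ be piecewise linear, with at most $q=O(1)$ corners at mutual distance at least $\Delta$. Almost surely, (2) has a unique solution $\mathbf a$. Given $\lambda\in(0,1]$ and $\delta\in(0,1)$, a randomized algorithm with probability at least $1-\delta$ computes $\mathbf a$ exactly, using*

$$\tilde O\big(\ell d_\lambda+\ell^{4/3}(\lambda d_\lambda)^{2/3}\big) \tag{3}$$

*kernel evaluations. The number of other operations is bounded by (3) plus $\tilde O(\ell d_\lambda^{\omega-1}+d_\lambda^{5/2})$. For $\lambda=1$, the bound (3) is $\tilde O(\ell^{4/3}d^{2/3})$.*

Probabilities refer to both the responses and the algorithm. An unpenalized constant bias can be included, see Corollary 1.

**Theorem 2** *For arbitrary convex 1-Lipschitz losses, a randomized algorithm with probability at least $1-\delta$ finds $f$ with $F(f)\le F(\hat f)+\zeta$, using $\tilde O(1)$ products of $\mathsf K$ with a vector, $\tilde O(\ell d)$ further kernel evaluations and $\tilde O(\ell d^{\omega-1}+d^{5/2})$ operations.*

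**Theorem 3** *There is $c_0>0$ with the following property. Let $\ell\ge1/c_0$, $1\le\bar d\le\ell$, $C=1$, and let the $y_i$ be uniform on $[-\frac12,\frac12]$, so that $\rho=1$. Suppose that an algorithm makes at most $Q$ kernel evaluations and, for every kernel matrix with $d\le\bar d+1$, returns $\mathbf a$ with probability at least $1/2$. Then:*

1. *for the loss $|r|$, we have $Q\ge c_0\,\ell^{4/3}\bar d^{\,2/3}$;*
2. *for Huber's loss with threshold 1, we have $Q\ge c_0\,\ell^2$.*

Replacing $y_i$, $V_i(\cdot)$ and $K$ by $\rho y_i$, $\rho V_i(\cdot/\rho)$ and $C\rho K$ multiplies the objective by $\rho/C$ and the coefficients by $1/C$. We therefore assume from now on that $C=\rho=1$, and also that $\zeta\le1$. We restrict $\mathcal H$ to a finite-dimensional subspace containing the $\phi_i$.

Let $\bar K:=\max\{1,\max_i\mathsf K_{ii}\}$. Let $\nu_i$ be the measure $V_i''$, which has mass at most 2, and let $Z_i$ be its support. By strong convexity,

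$$\|f-\hat f\|^2\le2\big(F(f)-F(\hat f)\big). \tag{4}$$

## 3 Distribution of the residuals

The fit depends on all the responses and attracts residuals to the corners of the loss. The next lemma bounds this effect. Like the degrees of freedom formula of Dinuzzo and De Nicolao (2009), it comes from differentiating the optimality equations, but it uses a determinant in place of a trace.

**Lemma 1** *For lower semicontinuous functions $u_i:\mathbb R\to[0,1]$,*

$$\mathbb E\exp\Big(\sum_iu_i(\hat r_i)\Big)\le\det(\mathsf I+4\mathsf K)\,\exp\Big(2\sum_i\int u_i\Big).$$

*Proof* Suppose first that the losses are smooth. Put $h_i:=e^{u_i}-1\le2u_i$. Fix an index set $I$ and condition on the responses outside $I$. For $\mathbf a_I\in\mathbb R^I$, let $f[\mathbf a_I]$ minimize

$$\sum_{i\notin I}V_i(r_i(f))-\sum_{i\in I}a_if(x_i)+\frac12\|f\|^2 . \tag{5}$$

By (2), the residuals of $\hat f$ on $I$ equal $\mathbf r_I$ if and only if

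$$y_i=r_i+f[\mathbf a_I](x_i),\qquad a_i=V_i'(r_i),\qquad i\in I.$$

Hence $\mathbf r_I\mapsto\mathbf y_I$ is a smooth bijection. Its Jacobian is $\mathsf I+\mathsf G\mathsf W$, where $\mathsf W:=\operatorname{diag}(V_i''(r_i))$ and

$$\mathsf G_{ij}:=\Big\langle\phi_i,\Big(\mathrm{Id}+\sum_{k\notin I}V_k''(\hat r_k)\,\phi_k\otimes\phi_k\Big)^{-1}\phi_j\Big\rangle .$$

Since $0\preceq\mathsf G\preceq\mathsf K_{II}$,

$$1\le\det(\mathsf I+\mathsf G\mathsf W)\le\det(\mathsf I+\mathsf K_{II}\mathsf W)=\sum_{N\subseteq I}\det\mathsf K_{NN}\prod_{i\in N}V_i''(r_i).$$

The density of $\mathbf y_I$ is at most 1, and $\int h_iV_i''\le4$. Changing variables gives

$$\mathbb E\prod_{i\in I}h_i(\hat r_i)\le\sum_{N\subseteq I}4^{|N|}\det\mathsf K_{NN}\prod_{i\in I\setminus N}\int h_i .$$

Summing over $I$ yields $\mathbb E\prod_i(1+h_i(\hat r_i))\le\det(\mathsf I+4\mathsf K)\prod_i(1+\int h_i)$, which implies the claim.

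General losses are uniform limits of their mollifications. The minimizers converge by (4), and Fatou's lemma completes the proof. □

We need a version that holds uniformly near $\hat f$. It uses the following preprocessing step, which does not look at the responses.

Recursive ridge leverage score sampling (Musco and Musco 2017) returns, with probability at least $1-\delta/4$, a set $J_0$ of $\tilde O(d_\lambda)$ indices with the following property. If $P_0$ projects onto $\operatorname{span}\{\phi_j:j\in J_0\}$, then the Gram matrix $\mathsf R$ of the vectors $\psi_i:=\phi_i-P_0\phi_i$ satisfies $\mathsf R\preceq\lambda\mathsf I$. The procedure takes $\tilde O(\ell d_\lambda)$ evaluations and, with fast matrix multiplication as in Musco and Woodruff (2017), $\tilde O(\ell d_\lambda^{\omega-1})$ operations. At the same cost we store orthonormal coordinates of all the $P_0\phi_i$. We condition on a successful outcome.

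Put

$$\kappa_i:=\|\psi_i\|^2+\lambda/\ell,\qquad\kappa:=\sum_i\kappa_i .$$

Since also $\mathsf R\preceq\mathsf K$, the ordered eigenvalues satisfy $\lambda_j(\mathsf R)\le\min\{\lambda,\lambda_j(\mathsf K)\}$. Hence $\kappa\le2\lambda d_\lambda$. For a large absolute constant $c$, define

$$L:=\log\Big(2+\frac{\ell\bar K}{\lambda\delta\zeta}\Big),\qquad D:=c\,(|J_0|+\kappa+1)L=\tilde O(d_\lambda),\qquad A:=2^{18}.$$

As $\mathsf K-\mathsf R$ is positive semidefinite of rank at most $|J_0|$,

$$\log\det(\mathsf I+4\mathsf K)\le|J_0|\log(1+4\ell\bar K)+4\kappa\le D .$$

An event is called *negligible* if its probability is at most $e^{-c'L}$, where $c'$ can be made arbitrarily large by increasing $c$. We exclude only $O(L^2)$ such events, so their total probability is at most $\delta/4$.

**Lemma 2** *Fix $G>0$ and functions $u_i$ as in Lemma 1, and set*

$$\theta^2:=G/(AD),\qquad\tau_i:=\theta\sqrt{\kappa_i}. \tag{6}$$

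*Outside a negligible event, every $f$ with $\|f-\hat f\|^2\le2G$ satisfies*

$$\sum_i\ \inf_{|s|\le\tau_i}u_i(r_i(f)+s)\le4\sum_i\int u_i+3AD .$$

*Proof* We use a Gaussian change of measure, as in PAC-Bayes margin bounds (Langford and Shawe-Taylor 2002). Let $X(g):=\sum_iu_i(\hat r_i-g(x_i))$, and let $\pi_0:=N(0,\theta^2\mathrm{Id})$ on $\mathcal H$. Apply Lemma 1 to translates of the $u_i$ and integrate over $g$. By Markov's inequality, except with probability $e^{-D}$,

$$\log\int e^X\,d\pi_0\le2\sum_i\int u_i+2D .$$

Given $f$, let $\pi$ be Gaussian with mean $f-\hat f$ and covariance $\theta^2\big(\mathrm{Id}-P_0+\frac{\lambda}{\ell\bar K}P_0\big)$. Then

$$\mathrm{KL}(\pi\,\|\,\pi_0)\le\frac{\|f-\hat f\|^2}{2\theta^2}+\frac{|J_0|}{2}\log\frac{\ell\bar K}{\lambda}\le AD+D .$$

Under $\pi$, the variable $\hat r_i-g(x_i)$ has mean $r_i(f)$ and variance at most $\tau_i^2$. It is thus within $\tau_i$ of $r_i(f)$ with probability at least $1/2$, so the sum to be bounded is at most $2\int X\,d\pi$. The claim follows from $\int X\,d\pi\le\mathrm{KL}(\pi\|\pi_0)+\log\int e^Xd\pi_0$. □

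## 4 A working set method for generic convex losses

Each iteration minimizes a constant-factor model of the remaining error, in the spirit of iterative refinement (Adil et al. 2019). Suppose that $F(f)-F(\hat f)\le G$ for a deterministic $G\in[\zeta,\ell^2\bar K]$, and define $\tau_i$ by (6). Numbers $\tilde r_i$ are called *admissible residuals* if

$$2|\tilde r_i-r_i(f)|\le\max\{\tau_i,\operatorname{dist}(\tilde r_i,Z_i)\}\quad\text{for all }i. \tag{7}$$

Exact residuals are always admissible. One iteration consists of five steps.

1. Compute admissible residuals $\tilde r_i$.

2. Let $j_*=O(L)$ be the least nonnegative integer with $2^{j_*}\min_i\tau_i\ge1$. Compute
$$w_{ij}:=\frac{\nu_i([\tilde r_i-2^j\tau_i,\ \tilde r_i+2^j\tau_i])}{2^j\tau_i},\qquad w_i:=1+\sum_{j=0}^{j_*}w_{ij}.$$

3. Form the working set $J$ by adding each index $i$ to $J_0$ independently with probability $p_i:=\min\{1,\beta A\kappa_iw_i\}$, where $\beta:=\lceil cL\rceil$. For $i\in J$, replace $\tilde r_i$ by the exact residual. Let $U:=\operatorname{span}\{\phi_i:i\in J\}$.

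4. Choose $\tilde a_i\in\partial V_i(\tilde r_i)$, and put
$$g:=f-\sum_i\tilde a_i\phi_i,\qquad B_i(s):=V_i(\tilde r_i+s)-V_i(\tilde r_i)-\tilde a_is,$$
$$M(h):=\langle g,h\rangle+\tfrac12\|h\|^2+\sum_iB_i(-h(x_i)).$$
Find $h_U\in U$ with $M(h_U)\le\frac12\min_UM+2^{-12}G$.

5. Return $f^+:=f+h_U/4-g_\perp/8$, where $g_\perp$ is the component of $g$ orthogonal to $U$.

For a piecewise linear loss, $w_i$ is essentially the reciprocal distance from the residual to a corner, truncated at scales $\tau_i$ and 1.

**Lemma 3** *Let $S:=\sum_{i\notin J}\tau_i^2w_{i0}$. Outside $O(L)$ negligible events, $|J|=\tilde O(D)$, $S\le2^{-12}G$, and*

$$M(h)\le\langle g,h\rangle+\|h\|^2+S\qquad\text{for all }h\perp U. \tag{8}$$

*Proof* Fix $j$, write $t_i:=2^j\tau_i$, and apply Lemma 2 to

$$u_i(r):=\min\big\{1,\ A\kappa_i\,\nu_i((r-3t_i,r+3t_i))/t_i\big\},$$

for which $\int u_i\le12A\kappa_i$. If $w_{ij}>0$, then (7) gives $|\tilde r_i-r_i(f)|\le t_i/2$. Thus $u_i(r_i(f)+s)\ge\min\{1,A\kappa_iw_{ij}\}$ for $|s|\le\tau_i$, and

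$$\sum_i\min\{1,A\kappa_iw_{ij}\}\le51AD. \tag{9}$$

Since Lemma 2 is uniform in $f$, the dependence of $f$ on the responses is harmless. It follows that $\sum_ip_i=O(L^2D)$, and Chernoff's inequality bounds $|J|$. An index outside $J$ has $A\kappa_iw_{i0}<1$. Hence (9) also gives $S\le51D\theta^2\le2^{-12}G$.

Next, $0\le B_i(s)\le|s|\,\nu_i([\tilde r_i-|s|,\tilde r_i+|s|])$. Considering the dyadic range of $|s|/\tau_i$, and using $B_i(s)\le2s^2$ for $|s|\ge1$, we obtain for $i\notin J$

$$B_i(s)\le\tau_i^2w_{i0}\ \ \text{if }|s|\le\tau_i,\qquad B_i(s)\le2w_is^2\ \ \text{otherwise}. \tag{10}$$

We now use the matrix Chernoff inequality (Tropp 2012). If independent positive semidefinite matrices of order $n$ have norm at most $1/\beta$ and their sum has mean $\mathrm{Id}$, then the sum dominates $\mathrm{Id}/2$ except with probability $ne^{-\beta/8}$.

Put $v_i:=2\sqrt{w_i}\,\psi_i$ and $\Sigma:=\mathrm{Id}+\sum_{p_i<1}v_i\otimes v_i$ on the span of the $v_i$. Let $\chi_i$ indicate that $i$ was sampled. Apply the inequality to the operators $(\chi_i/p_i)\Sigma^{-1/2}(v_i\otimes v_i)\Sigma^{-1/2}$ with $p_i<1$, together with $\beta$ copies of $\Sigma^{-1}/\beta$. This gives

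$$\mathrm{Id}+\sum_{p_i<1}\frac{\chi_i}{p_i}\,v_i\otimes v_i\succeq\frac12\Sigma .$$

If $h\perp U$, then $h(x_i)=\langle\psi_i,h\rangle$, and this vanishes for $i\in J$. Therefore $\sum_i4w_ih(x_i)^2\le\|h\|^2$. Together with (10), this proves (8). □

**Lemma 4** *Under the conclusions of Lemma 3, $F(f^+)-F(\hat f)\le(1-2^{-10})G$.*

*Proof* We first compare $M$ with the true increment. With $e_i:=r_i(f)-\tilde r_i$,

$$F(f+h)-F(f)=\langle g,h\rangle+\tfrac12\|h\|^2+\sum_i\big[B_i(e_i-h(x_i))-B_i(e_i)\big].$$

For $i\in J$ we have $e_i=0$. For $i\notin J$ and $|s|\le2|e_i|$, condition (7) shows that either $B_i(s)=0$ or $|s|\le\tau_i$. In both cases $B_i(s)\le\tau_i^2w_{i0}$. By convexity,

$$2B_i(e_i+s/2)\le B_i(s)+B_i(2e_i),\qquad2B_i(s/2)\le B_i(e_i+s)+B_i(-e_i).$$

Consequently, for all $h$,

$$F(f+h/2)-F(f)\le\tfrac12M(h)+\tfrac12S,\qquad M(h/2)\le\tfrac12\big(F(f+h)-F(f)\big)+S. \tag{11}$$

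Let $h^*$ minimize $M$ on $\mathcal H$, and put $\gamma:=-M(h^*)$. Then $\|h^*\|^2\le2\gamma$ by strong convexity, and $\gamma\ge\frac12(F(f)-F(\hat f))-S$ by (11).

Write $h^*=h_1+h_2$ with $h_1\in U$ and $h_2\perp U$, and let $t:=1/16$. Apply convexity to $th_1=th^*+(1-t)\big(-\frac{t}{1-t}h_2\big)$, and then use (8):

$$M(th_1)\le-t\gamma+t\|g_\perp\|\sqrt{2\gamma}+4t^2\gamma+S\le-\frac{\gamma}{32}+\frac{\|g_\perp\|^2}{8}+S .$$

The last step uses $\|g_\perp\|\sqrt{2\gamma}\le\gamma/4+2\|g_\perp\|^2$. Also, (8) gives $M(-g_\perp/2)\le-\|g_\perp\|^2/4+S$. By the choice of $h_U$ and convexity,

$$M(h_U/2-g_\perp/4)\le-\frac{\gamma}{128}+\frac34S+2^{-13}G .$$

The first inequality in (11) now yields

$$F(f^+)-F(\hat f)\le(1-2^{-9})\big(F(f)-F(\hat f)\big)+S+2^{-14}G\le(1-2^{-10})G.\qquad\square$$

**Lemma 5** *If $|J|=\tilde O(D)$, then, outside a negligible event, Steps 2–5 can be carried out with $\tilde O(\ell D)$ kernel evaluations and $\tilde O(\ell D^{\omega-1}+D^{5/2})$ operations.*

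The proof, a reduction to least absolute deviations regression, is in the Appendix.

*Proof of Theorem 2* Take $\lambda=1$ and start from $f=0$. Since the losses are 1-Lipschitz,

$$F(0)-F(\hat f)\le\ell\sqrt{\bar K}\,\|\hat f\|-\tfrac12\|\hat f\|^2\le\ell^2\bar K .$$

Iterate with the deterministic bounds $G=(1-2^{-10})^n\ell^2\bar K$, $n=0,1,\dots$, computing exact residuals by one product with $\mathsf K$. After $O(L)$ iterations the bound is at most $\zeta$. Lemmas 3–5 give the result. □

## 5 Piecewise linear loss functions

Now $Z_i$ is the set of corners of $V_i$. A residual far from the corners is needed only roughly, which allows us to dispense with products by $\mathsf K$.

### 5.1 Residuals from few kernel evaluations

Step 5 gives $f^+\in\frac78f+\frac18\sum_i\tilde a_i\phi_i+U$. By induction, every iterate has the form

$$f=\sum_jc_j\phi_j+f_0,\qquad|c_j|\le1, \tag{12}$$

where $f_0$ is a combination of $\tilde O(D)$ of the $\phi_j$. Set $m:=\lceil D+(\ell\kappa^2)^{1/3}\rceil$.

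**Lemma 6** *Fix $G$, and let $f$ of the form (12) satisfy $\|f-\hat f\|^2\le2G$. Outside $O(L)$ negligible events, admissible residuals can be computed with $\tilde O(\ell m)$ evaluations and operations.*

*Proof* Assume $m<\ell$, since otherwise exact residuals are affordable. Let $z:=\sum_jc_j\psi_j$. All the numbers $f(x_i)-\langle\psi_i,z\rangle$ are obtained from $f_0$ and the stored coordinates at cost $\tilde O(\ell D)$. It remains to estimate $\langle\psi_i,z\rangle$, and we may assume that some $\psi_i\ne0$.

Recall that $\langle\psi_i,\psi_j\rangle=\mathsf K_{ij}-\langle P_0\phi_i,P_0\phi_j\rangle$. With each combination of the $\psi_j$ we store the same combination of the $P_0\phi_j$. The inner product of $\psi_i$ with an $s$-term combination then costs $O(s+D)$.

For each $s\in\{m,2m,4m,\dots\}$ with $s<\ell$, we approximate $z$ by a short combination. Draw $j_1,\dots,j_s$ independently and uniformly, and let

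$$z_0:=\frac\ell s\sum_{k=1}^sc_{j_k}\psi_{j_k}.$$

Draw $n$ uniformly from $\{0,\dots,m-1\}$ and perform $n$ randomized Kaczmarz steps (Strohmer and Vershynin 2009):

$$z_k:=z_{k-1}+\frac{\langle\psi_{i_k},z-z_{k-1}\rangle}{\|\psi_{i_k}\|^2}\,\psi_{i_k},$$

where the $i_k$ are independent, with probabilities proportional to $\|\psi_i\|^2$. This costs $O(\ell m)$, and $z_n$ has at most $2s$ terms.

We have $z-z_n=\Pi(z-z_0)$, where $\Pi$ is a product of $n$ independent orthogonal projections. One such projection lowers $\|v\|^2$ on average by at least $\sum_j\langle v,\psi_j\rangle^2/\kappa$. Telescoping over $m$ steps gives $\mathbb E\sum_j\langle\Pi v,\psi_j\rangle^2\le\kappa\|v\|^2/m$. The adjoint $\Pi^*$ has the same law as $\Pi$, and $z_0$ is an independent unbiased estimate of $z$. Hence

$$\mathbb E\langle\psi_i,z-z_n\rangle^2\le\frac\ell s\,\mathbb E\sum_j\langle\Pi^*\psi_i,\psi_j\rangle^2\le\frac{\kappa_i\kappa\ell}{ms}.$$

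Take medians over $\beta$ independent repetitions. By Chebyshev's and Hoeffding's inequalities, outside a negligible event these estimate every residual with error at most

$$e_i(s):=2\sqrt{\kappa_i\kappa\ell/(ms)} .$$

Evaluating one estimate costs $\tilde O(s)$.

For each $i$, start with $s=m$. Accept the estimate $\tilde r_i$ if $2e_i(s)\le\max\{\tau_i,\operatorname{dist}(\tilde r_i,Z_i)\}$, and double $s$ otherwise. Once $s\ge\ell$, compute the residual exactly. The output is admissible.

If $i$ is rejected at level $s$, then $\tau_i<2e_i(s)$ and $\operatorname{dist}(r_i(f),Z_i)<3e_i(s)$. Apply Lemma 2 to the indicators of the sets $\{r:\operatorname{dist}(r,Z_i)<5e_i(s)\}$. Since $\sum_i\sqrt{\kappa_i}\le\sqrt{\ell\kappa}$, the number of rejected indices is at most

$$40q\sum_ie_i(s)+3AD=O\Big(\frac{\kappa\ell}{\sqrt{ms}}+D\Big).$$

Each costs $\tilde O(s)$ at the next level. Summing over the $O(L)$ levels, the total cost is

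$$\tilde O\big(\ell m+\kappa\ell^{3/2}m^{-1/2}+\ell D\big)=\tilde O(\ell m).\qquad\square$$

### 5.2 Recovery of the exact coefficients

*Proof of Theorem 1* Let $N:=\{i:\hat r_i\in Z_i\}$ index the marginal support vectors. For $i\notin N$, the coefficient $a_i$ is the slope of the piece containing $\hat r_i$. The other coefficients solve

$$\mathsf K_{NN}\mathbf a_N=\mathbf y_N-\hat{\mathbf r}_N-\mathsf K_{NN^c}\mathbf a_{N^c}. \tag{13}$$

There are finitely many possibilities for $(N,\hat{\mathbf r}_N,\mathbf a_{N^c})$. For each one with $\mathsf K_{NN}$ singular, (13) confines $\mathbf y_N$ to a null set. Hence $\mathsf K_{NN}$ is almost surely nonsingular, and $\mathbf a$ is unique.

If $\hat r_i$ lies in the interior of a given piece, then $\hat f$ minimizes (5) with $I=\{i\}$ and $a_i$ equal to the slope of that piece. This minimizer does not depend on $y_i$. So $\hat r_i$ has density at most 1 outside $Z_i$. Put $\eta:=\min\{\delta/(32q\ell),\Delta/5\}$. Except with probability $\delta/4$,

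$$\operatorname{dist}(\hat r_i,Z_i)>4\eta\qquad\text{for all }i\notin N. \tag{14}$$

Run the method of Sect. 4 to accuracy $\zeta:=\eta^2/(400\bar K)$, using Lemma 6 in Step 1. Then call Lemma 6 once more, with $G=\zeta$. By (4) and (6), $|r_i(f)-\hat r_i|\le\eta$ and $\tau_i\le\eta$. There are two cases.

- If $\operatorname{dist}(\tilde r_i,Z_i)>2\eta$, then (7) gives $|\tilde r_i-\hat r_i|<\operatorname{dist}(\tilde r_i,Z_i)$. So $i\notin N$ and $a_i=V_i'(\tilde r_i)$.
- Otherwise $|\tilde r_i-\hat r_i|\le2\eta$. By (14), $i\in N$, and $\hat r_i$ is the corner nearest to $\tilde r_i$.

This identifies the system (13). Lemma 2, applied at $\hat f$ to the indicators of $\{r:\operatorname{dist}(r,Z_i)<2\eta\}$, gives $|N|=O(D)$. The system is therefore formed with $O(\ell D)$ evaluations and solved with $O(D^\omega)$ operations. Lemmas 5 and 6 give the stated costs, because $D=\tilde O(d_\lambda)$ and $\kappa\le2\lambda d_\lambda$. □

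**Corollary 1** *Suppose also that each $V_i$ tends to infinity in both directions. Let a known number $Y$ bound the absolute values of the corners and, with probability at least $1-\delta$, of all responses. Then Theorem 1 holds for the model $f(x)+b$ with unpenalized $b$, with failure probability $2\delta$ and with $\rho Y$ among the quantities hidden logarithmically in $\tilde O$.*

The proof is in the Appendix.

## 6 Lower bounds

Kernels that encode a hidden partition were used for lower bounds by Cesa-Bianchi et al. (2015) and Fernández et al. (2019). We add hidden signs, and choose the class size so that the fitted value of a class fluctuates on the scale of the gaps between its responses.

*Proof of Theorem 3* **Part 1.** Fix a large constant $A_0$, and then a sufficiently small constant $c_1$. Put

$$k:=\lfloor c_1(\ell\bar d^{\,2})^{1/3}\rfloor,\qquad n:=\ell/k,\qquad\mu:=A_0n^{-3/2},\qquad\sigma:=\mu\sqrt n=A_0/n .$$

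Then $n\ge1/c_1$ is large, $4\sigma<1/4$, and $k\ge2$ for large $\ell$. Give each index an independent uniform label $z_i\in\{1,\dots,k\}$ and sign $s_i\in\{\pm1\}$, and let

$$\mathsf K_{ij}:=\mu\,s_is_j\,\mathbf 1\{z_i=z_j\}.$$

This matrix is positive semidefinite, and $d-1\le\operatorname{tr}\mathsf K=\mu\ell\le\bar d$. It suffices to show that a deterministic algorithm with $Q\le\ell k/1536$ succeeds on this random instance with probability below $1/2$.

Let $I$ be the class with label 1, and put $t_i:=s_iy_i$. On $I$, conditions (2) read

$$u=\mu\sum_{i\in I}s_ia_i,\qquad s_ia_i\in\partial|\cdot|\,(t_i-u), \tag{15}$$

where $\hat f(x_i)=s_iu$. Call an index *linked* once it has taken part in an off-diagonal query with a nonzero answer. Each of the following four statements fails with probability at most $1/16$.

(a) *$|u|\le4\sigma$.* Monotonicity in (15) gives $|u|\le\mu|\sum_{i\in I}\operatorname{sgn}t_i|$, so $\mathbb Eu^2\le\sigma^2$.

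(b) *When $[-4\sigma,4\sigma]$ is cut into 800 equal cells, each contains some $t_i$, $i\in I$, in its interior.* The failure probability is at most $800e^{-A_0/100}$.

(c) *At least $n/3$ indices in $I$ have $|y_i|>1/4$.* Their number is binomial with mean $n/2$.

(d) *At most $n/12$ indices in $I$ are linked.* At most $4Q/k$ indices take part in $k/2$ or more queries. Consider an unlinked index $i$ that has so far taken part in fewer. Given the responses, all signs, the previous answers and all other labels, $z_i$ is uniform over at least $k/2$ values. The next query therefore links $i$ with probability at most $2/k$. Each query involves two indices, so the expected number of linked indices is at most $8Q/k$. By symmetry of the labels, the expected number in $I$ is at most $8Q/k^2\le n/192$. Markov's inequality gives (d).

Let $T$ consist of the unlinked indices in $I$ with $|y_i|>1/4$. Condition on the responses, the labels, all answers, and the signs outside $T$. This fixes the output $\mathbf a$ and decides (b)–(d). Assume that these hold, so that $|T|\ge n/4$. The signs in $T$ remain independent and uniform, because changing them alters no answer.

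If the output is correct and (a) holds, then $|a_i|=1$ on $T$. Moreover, $\mu\sum_{i\in I}s_ia_i$ belongs to the fixed set

$$\{v\in[-4\sigma,4\sigma]:\ s_ia_i\in\partial|\cdot|(t_i-v)\ \text{for all }i\in I\setminus T\}.$$

This is an interval with no $t_i$, $i\in I\setminus T$, in its interior. By (b), its length is at most $\sigma/50$. The sum takes values in a lattice of spacing $2\mu$, each with probability at most $|T|^{-1/2}\le2/\sqrt n$. It falls in the interval with probability at most

$$\Big(\frac{\sqrt n}{100}+1\Big)\frac{2}{\sqrt n}\le\frac1{16}.$$

The total success probability is thus at most $5/16$.

**Part 2.** Choose a pair $i\ne j$ uniformly, and let $\mathsf K:=(\mathsf I+\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)/\ell$, which has trace 1. The vector $\mathbf a=(\mathsf I+\mathsf K)^{-1}\mathbf y$ satisfies $\|\mathbf a\|_\infty\le1/2$ by diagonal dominance, so it solves (2) for Huber's loss. Almost surely it differs from $\mathbf y/(1+1/\ell)$ in exactly the coordinates $i$ and $j$. A correct output therefore identifies the pair, which is possible with probability at most $(Q+1)/\binom\ell2$. □

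## 7 Examples

**Example 1** (Support vector and quantile regression) The $\epsilon$-insensitive loss has two corners, and the Laplace and pinball losses have one. With $\lambda=1$, the running time is

$$\tilde O\big(\ell^{4/3}d^{2/3}+\ell d^{1.38}+d^{5/2}\big).$$

This is subquadratic for $d\le\ell^{0.72}$, however many support vectors there are. For $d\le\ell^{0.46}$ the first term dominates. In that range, Theorem 3 shows that for the Laplace loss the running time itself is optimal up to logarithms.

**Example 2** (Polynomial eigenvalue decay) Suppose that $C\rho=O(1)$ and $\lambda_j(\mathsf K)=O(\ell j^{-\alpha})$ with $\alpha>1$, as is typical of Sobolev kernels. Then $d_\lambda=O((\ell/\lambda)^{1/\alpha})$. Choosing $\lambda=\ell^{(1-\alpha)/(2\alpha+1)}$ in (3) gives $\tilde O(\ell^{1+3/(2\alpha+1)})$ evaluations, which is subquadratic for every $\alpha>1$.

**Example 3** (Hinge loss) Binary labels do not satisfy the noise assumption, but noise can be supplied. Fix $V_i(r):=(y_ir)_+$ and perturb each target $y_i$ uniformly within $\pm t$, so that $\rho=1/(2t)$. For arbitrary classification data, Theorem 1 then returns coefficients that satisfy (2) after each residual is moved by at most $t$.

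## 8 Conclusions

For piecewise linear losses and noisy responses, the worst-case number of kernel evaluations needed for exact training is $\ell^{4/3}d^{2/3}$, up to logarithms. For any Lipschitz convex loss, working sets of size $\tilde O(d)$, combined with a subgradient step, give linear convergence at an absolute rate.

The results are stated in real arithmetic, the constants are large, and no claim is made about practical speed. It remains open whether the arithmetic terms $\ell d^{\omega-1}$ and $d^{5/2}$ can be reduced, and whether exact classification without perturbation admits a similar bound.

## Appendix

*Proof of Lemma 5* The columns of $\mathsf K$ indexed by $J$ give the exact residuals on $J$ and the numbers $\langle g,\phi_j\rangle$, $j\in J$. Block elimination then gives an orthonormal basis of $U$, and the coordinates of the projections of $g$ and all the $\phi_i$, in $\tilde O(\ell D^{\omega-1})$ operations. Only the search for $h_U$ remains. We use piecewise linear interpolation, as in Hochbaum and Shanthikumar (1990).

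In orthonormal coordinates $\mathbf x$, the restriction of $M$ to $U$ is a linear form plus at most $2\ell$ univariate functions $b$ of linear forms. These are the $B_i$ and the squares $x_j^2/2$. They are convex, nonnegative and zero at the origin. By (2) and (4), $\|g\|\le4\ell\sqrt{\bar K}$. The minimizer $\mathbf x^*$ has norm at most $2\|g\|$.

Put $\xi:=2^{-12}G$ and $\xi':=\min\{1,\xi/(8\ell)\}$. Let $X$ be the least number of the form $2^j\xi'$ exceeding $8\ell\sqrt{\bar K}(1+\|g\|+\xi)$. Replace each $b$ by its linear interpolant $b^\sharp$ at $0,\pm\xi',\pm2\xi',\pm4\xi',\dots,\pm X$, continued with slopes $\pm X$. Call the resulting convex function $M^\sharp$. For $|s|\le X$, convexity gives

$$b(s)\le b^\sharp(s),\qquad b^\sharp(s/2)\le b(s)/2+2\xi' .$$

Indeed, if $|s|\ge2\xi'$, there is a node between $s/2$ and $s$; otherwise $b^\sharp(s/2)\le2\xi'$. Hence $M^\sharp(\mathbf x^*/2)\le\frac12M(\mathbf x^*)+\xi/2$.

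Since $B_i$ is 2-Lipschitz, $B_i\le B_i^\sharp$ everywhere. If some $|x_j|>X$, then $M^\sharp(\mathbf x)\ge X^2/4-\ell\|g\|^2/2>\xi$. Thus $M^\sharp(\mathbf x)\le\xi$ implies $M(\mathbf x)\le M^\sharp(\mathbf x)$. It therefore suffices to find $\mathbf x$ with $M^\sharp(\mathbf x)\le M^\sharp(\mathbf x^*/2)+\xi/2$.

Up to a constant, $M^\sharp$ is a linear form $\mathbf v^T\mathbf x$ plus $O(\ell L)$ absolute values of affine functions. Replace the linear form by $|\mathbf v^T\mathbf x+R|-R$, with $R:=\|\mathbf v\|\|g\|$. This is an upper bound that is exact at $\mathbf x^*/2$. We obtain an $\ell_1$ regression problem with entries of size $e^{O(L)}$.

By van den Brand et al. (2021), such a problem with $n$ rows, $k$ columns and entries bounded by $W$ is solved to additive accuracy $\xi/2$, with high probability, in $nk+k^{5/2}$ operations up to polylogarithmic factors in $n$ and $W/\xi$. Keeping the best of $\beta$ runs makes failure negligible. □

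*Proof of Corollary 1* The optimal $\hat f$ is unique. Let $\hat b$ be the smallest optimal bias, and define $\hat r_i$ and $N$ accordingly. Then $N\ne\emptyset$, since otherwise $\hat b$ could be decreased. Hence $|\hat b|\le Y':=2Y+\ell\bar K$.

If $\hat r_i$ is interior to a piece, then by convexity $(\hat f,\hat b)$ is also the minimizer with smallest bias after $V_i$ is replaced by the affine extension of that piece. This minimizer does not depend on $y_i$, so (14) holds as before.

Take $\eta$ and $\zeta$ as in Sect. 5.2, and let $\Lambda:=Y'^2/\zeta$. Run the method to accuracy $\zeta$ for the kernel $K+\Lambda$. This increases $d_\lambda$ by at most 1, and amounts to giving pairs $(f,b)$ the squared norm $\|f\|^2+b^2/\Lambda$. By (4), the pair $(\hat f,\hat b)$ is within $\sqrt\zeta$ of the new optimum, and the output $(f,b)$ is within $\sqrt{2\zeta}$ of it. So $|f(x_i)-\hat f(x_i)|\le\eta/4$, and every pair $(f,b')$ with $|b'|\le Y'$ is within $6\sqrt\zeta$ of the new optimum. The residuals of such a pair differ from those of the output by a known constant. Lemma 6 therefore applies to it with $G=18\zeta$, and $\tau_i\le\eta/4$.

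A subgradient $\tilde a_i$ at an admissible residual of $(f,b')$ is a subgradient of $V_i$ at a point less than $\eta/2$ from $y_i-\hat f(x_i)-b'$. Thus $\sum_i\tilde a_i>0$ implies $\hat b\ge b'-\eta/2$, while $\sum_i\tilde a_i\le0$ implies $\hat b\le b'+\eta/2$. In $O(L)$ bisection steps we find $b'$ with $|b'-\hat b|\le3\eta/4$. The residuals of $(f,b')$ are then within $\eta$ of the $\hat r_i$. As in Sect. 5.2, we identify $N$, $\hat{\mathbf r}_N$ and $\mathbf a_{N^c}$, and Lemma 2 at $(\hat f,\hat b)$ gives $|N|=O(D)$.

Finally, solve (13) with $b\mathbf 1$ added on the left, together with $\mathbf 1^T\mathbf a=0$. If this system is singular, then some $\mathbf v\ne\mathbf 0$ satisfies $\mathsf K_{NN}\mathbf v=\mathbf 0$ and $\mathbf 1^T\mathbf v=0$. This again confines $\mathbf y_N$ to a null set. □

## References

Adil, D., Kyng, R., Peng, R., & Sachdeva, S. (2019). Iterative refinement for $\ell_p$-norm regression. In *Proceedings of SODA*.

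Backurs, A., Indyk, P., & Schmidt, L. (2017). On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. In *Advances in neural information processing systems* 30.

Beier, R., & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, *35*, 855–881.

Bottou, L., & Lin, C.-J. (2007). Support vector machine solvers. In *Large-scale kernel machines*. Cambridge: MIT Press.

Cesa-Bianchi, N., Mansour, Y., & Shamir, O. (2015). On the complexity of learning with kernels. In *Proceedings of COLT*.

Chaudhry, F., Monod, A., & Yano, K. (2026). Trajectory-restricted optimization conditions and geometry-aware linear convergence. arXiv:2604.17067.

Cortild, D., & Cartis, C. (2026). From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

Della Vecchia, A., Mourtada, J., De Vito, E., & Rosasco, L. (2021). Regularized ERM on random subspaces. In *Proceedings of AISTATS*.

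Dereziński, M., Musco, C., & Yang, J. (2025). Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. In *Proceedings of SODA*.

Dinuzzo, F., & De Nicolao, G. (2009). An algebraic characterization of the optimum of regularized kernel methods. *Machine Learning*, *74*, 315–345.

Fernández, M., Woodruff, D. P., & Yasuda, T. (2019). Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In *Proceedings of ICML*.

Gu, Y., Song, Z., & Zhang, L. (2025). Faster algorithms for structured linear and kernel support vector machines. In *Proceedings of ICLR*.

Hochbaum, D. S., & Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, *37*, 843–862.

Langford, J., & Shawe-Taylor, J. (2002). PAC-Bayes and margins. In *Advances in neural information processing systems* 15.

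Marteau-Ferey, U., Bach, F., & Rudi, A. (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In *Advances in neural information processing systems* 32.

Musco, C., & Musco, C. (2017). Recursive sampling for the Nyström method. In *Advances in neural information processing systems* 30.

Musco, C., & Woodruff, D. P. (2017). Sublinear time low-rank approximation of positive semidefinite matrices. In *Proceedings of FOCS*.

Portnoy, S., & Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. *Statistical Science*, *12*, 279–300.

Spielman, D. A., & Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, *51*, 385–463.

Steinwart, I. (2003). Sparseness of support vector machines. *Journal of Machine Learning Research*, *4*, 1071–1105.

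Strohmer, T., & Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, *15*, 262–278.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*, 389–434.

van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z., & Wang, D. (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In *Proceedings of STOC*.
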